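# Optimal rates for pricing Bermudan options with a regular exercise boundary from independent paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the price of an option with a fixed number of exercise dates from $n$ independent paths of a Markov process in $[0,1]^d$, $d\ge2$. The transition densities are assumed to be bounded away from zero and Hölder smooth of known order $p\ge2$. The payoffs before maturity are equally smooth, and each continuation value crosses the payoff transversally along a graph. We show that, degenerate payoffs apart, the Monte Carlo rate $n^{-1/2}$ is attainable if and only if $4p\ge d+1$. Below this threshold the minimax rate is $n^{-4p/(4p+d+1)}$, provided $p\ge3$ or $d<4p+3$. In the same model every exercise rule learned from the paths has a worst-case loss of order at least $n^{-2p/(2p+d)}$. For $d>2p$ the price can therefore be estimated faster, by a power of $n$, than by evaluating any learned rule.

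*AMS classification:* Primary 62G05, 60G40; secondary 62C20, 65C05, 91G60.

*Key words and phrases:* American options, bias correction, exercise boundary, minimax rate, optimal stopping, regression based Monte Carlo methods.

## 1 Introduction

An early exercise right raises two questions: when to exercise, and what the contract is worth. Regression based Monte Carlo methods answer both by estimating continuation values. We show that in high dimensions the second question has a more accurate answer than the first, and we determine how much more accurate it is.

Let $X_1,\dots,X_T$ be a Markov process with $T\ge2$, and let $f_t$ be the discounted payoff at date $t$. The price is

$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau),$$

where $\tau$ ranges over the stopping times with values in $\{1,\dots,T\}$. The value functions $v_t$ and the continuation values $q_t$ are given by

$$v_T=f_T,\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\},\qquad v_t=\max\{f_t,q_t\}.$$

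It is optimal to stop at the first date $t<T$ at which the gap $g_t=q_t-f_t$ is nonpositive, and at $T$ if there is no such date. We call this rule $\tau^*$. The payoffs are known, and the process is accessible only through $n$ independent paths.

Kohler (2006) estimates $q_t$ by smoothing splines. For continuation values of Sobolev smoothness $p>d/2$ this gives the price with an error of order $(\log n/n)^{p/(2p+d)}$. He notes that the underlying regression rate is optimal up to the logarithm. The price, however, is a single number, and one would like to know when it can be estimated at the usual Monte Carlo rate $n^{-1/2}$.

A first improvement comes from evaluating the estimated exercise rule on new paths. If $q_t$ crosses $f_t$ transversally, the bias of this lower estimate is the square of the regression error, that is, about $n^{-2p/(2p+d)}$ (Belomestny (2011)). This is below $n^{-1/2}$ precisely under the condition $2p>d$ which the splines require. It is natural to ask whether this condition is a barrier for pricing itself.

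It is not. For transition densities which are bounded away from zero and $p$-smooth, $p\ge2$, with smooth payoffs before maturity and a transversal boundary of graph type, we prove that the threshold is

$$4p\ge d+1.$$

For $p=2$, for instance, lower estimates lose the Monte Carlo rate beyond dimension four. The price can be estimated at this rate up to dimension seven, and no further. Below the threshold we identify the minimax rate $n^{-4p/(4p+d+1)}$ without logarithmic factors, in every dimension if $p\ge3$ and for $d<4p+3$ if $2\le p<3$.

Our estimate adds to the lower estimate an estimate of its bias. This bias is approximately the integral of a polynomial in unknown functions over the estimated exercise boundary. We expand each factor into dyadic scales, and we estimate only those products of scales whose size can exceed their standard deviation.

Section 2 contains the assumptions, the estimate and the two theorems. Section 3 contains the proofs.

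## 2 Main results

### 2.1 Assumptions and projection estimates

Throughout, $d\ge2$, $T\ge2$, $p\ge2$ and $L\ge2$. We write $x=(z,u)\in[0,1]^{d-1}\times[0,1]$ and $X_t=(Z_t,U_t)$, and $\partial$ denotes the derivative with respect to $u$. The norm $\|F\|_{C^p}$ is the maximum of the supremum norms of the derivatives of $F$ up to order $\lceil p\rceil-1$ and of the Hölder constants, with exponent $p-\lceil p\rceil+1$, of those of highest order.

**(A1)** $\|f_t\|_{C^p}\le L$ for $t<T$, and $f_T$ is measurable with $|f_T|\le L$.

**(A2)** $X_1$ has a density $\pi_1$ on $[0,1]^d$, and $X_t$ given $X_{t-1}=x$ has a density $\pi_t(x,\cdot)$ on $[0,1]^d$. As a function of all its arguments, each $\pi_t$ satisfies $\pi_t\ge1/L$ and $\|\pi_t\|_{C^p}\le L$.

**(A3)** For each $t<T$ there is $b_t:[0,1]^{d-1}\to[1/L,1-1/L]$ such that

$$(u-b_t(z))\,g_t(z,u)\ge (u-b_t(z))^2/L\quad\text{for all }(z,u).$$

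For fixed payoffs satisfying (A1), let $\mathcal M(p,L)$ be the set of Markov laws satisfying (A2) and (A3).

Condition (A3) says that one exercises when $u$ is below a critical level depending on the other factors, and that the crossing is transversal. By (A1) and (A2), $\|g_t\|_{C^p}\le L^2+L$. Hence $g_t(z,b_t(z))=0$ and $\partial g_t(z,b_t(z))\ge1/L$. Moreover, $b_t$ is Lipschitz continuous, because $|b_t(z)-b_t(z')|\le L|g_t(z',b_t(z))|$.

The kink of a put or a basket put is no obstacle to (A1). If $f_t=\max\{\ell_t,0\}$ with smooth $\ell_t$, then $q_t\ge0$. Replacing $f_t$ by $\ell_t$ for $t<T$ therefore changes neither the $q_t$ nor $V_0$.

Let $(\xi,Y)$ be a function of one path, with $\xi\in[0,1]^D$, $D\in\{d,2d\}$, and $Y$ bounded. We call $F$ the *signed density* of $(\xi,Y)$ if $\mathbf E\,Y\varphi(\xi)=\int\varphi F$ for all bounded measurable $\varphi$.

For a dyadic width $h\in\{1,1/2,1/4,\dots\}$, partition $[0,1]^D$ into cubes of side $h$. Let $\Pi_h$ be the orthogonal projection in $L_2$ onto the piecewise polynomials of degree at most $\lceil p\rceil-1$, and let $K_h$ be its kernel. From a block of $N$ paths we form

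$$\hat F_h(x)=\frac1N\sum_{i=1}^N Y_i\,K_h(x,\xi_i). \tag{1}$$

Its mean is $\Pi_hF(x)$. Derivatives of piecewise polynomials are taken within the cube containing $x$.

### 2.2 A bias corrected estimate of the price

The construction uses a number $J$ of disjoint blocks of $N$ paths each, and $J$ is bounded in terms of $T$. Every estimate of the form (1) uses a new block unless stated otherwise. Take

$$N=\lfloor n/(2J\log n)\rfloor\ \text{ if }4p>d+1,\qquad N=\lfloor n/(2J)\rfloor\ \text{ otherwise}.$$

Let $H$ be the largest dyadic width not exceeding $N^{-1/(2p+d)}$.

There are two versions of the estimate. The *long version* is used if $p\ge3$ and $d\ge4p+3$. The *short version* is used in all other cases, in particular whenever $4p\ge d+1$.

**Stage 1: an exercise rule.** We proceed backwards for $t=T-1,\dots,1$. Given $\hat b_s$ for $s>t$, put

$$\hat\tau_{t+1}=\min\{s\ge t+1: s=T\text{ or }U_s\le\hat b_s(Z_s)\},\qquad Y_t=f_{\hat\tau_{t+1}}(X_{\hat\tau_{t+1}})-f_t(X_t).$$

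Let $F_t$ be the signed density of $(X_t,Y_t)$. Define $\hat b_t(z)$ as the Lebesgue measure of $\{u\in[0,1]:\hat F_{t,H}(z,u)\le0\}$. Finally, set $\hat\tau=\hat\tau_1$ and $\gamma_t(z)=(z,\hat b_t(z))$.

**Stage 2: a polynomial approximation of the loss.** Let $\rho_t$ and $G_t$ be the signed densities of $(X_t,I_{\{\hat\tau\ge t\}})$ and $(X_t,Y_tI_{\{\hat\tau\ge t\}})$. Put $\bar\rho_t=\hat\rho_{t,H}$. Suppressing $t$, define the following functions of $z$:

$$A_m=(\partial^mG_t)\circ\gamma_t,\qquad \bar A_0=0,\qquad \bar A_m=(\partial^m\hat G_{t,H})\circ\gamma_t\ \ (m\ge1),\qquad \Delta_m=A_m-\bar A_m .$$

Here $m\le1$ in the short version and $m\le2$ in the long version. In the short version let

$$M_t=\frac{\Delta_0^2}{2\bar A_1}-\frac{\Delta_0^2\Delta_1}{2\bar A_1^2}.$$

In the long version let

$$M_t=\frac{\Delta_0^2}{2\bar A_1}-\frac{\Delta_0^2\Delta_1}{2\bar A_1^2}+\frac{\Delta_0^2\Delta_1^2}{2\bar A_1^3}+\frac{\bar A_2\Delta_0^3+\Delta_0^3\Delta_2}{6\bar A_1^3}-\frac{\bar A_2\Delta_0^3\Delta_1}{2\bar A_1^4}.$$

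Thus $M_t$ is a polynomial in the unknown $\Delta_m$ with known coefficients.

**Stage 3: estimates of monomials.** Let $h_k=2^{-k}H$. From one block, used for all $k$, compute

$$\hat\Delta_{m,0}=(\partial^m\hat G_{t,h_0})\circ\gamma_t-\bar A_m,\qquad \hat\Delta_{m,k}=\big(\partial^m\hat G_{t,h_k}-\partial^m\hat G_{t,h_{k-1}}\big)\circ\gamma_t\quad(k\ge1).$$

For $\mathbf k\in\mathbb N_0^j$ put

$$\Gamma(\mathbf k)=(2p+d)\sum_{i=1}^j k_i-(d-1)\max_i k_i,\qquad \Gamma_0=(d-1)\log_2(1/H).$$

For a known function $w$ we estimate $\int w\,\Delta_{m_1}\cdots\Delta_{m_j}\,dz$ by the finite sum

$$\hat I_t(w;m_1,\dots,m_j)=\sum_{\mathbf k:\,\Gamma(\mathbf k)\le\Gamma_0}\ \int w\prod_{i=1}^j\hat\Delta^{(i)}_{m_i,k_i}\,dz. \tag{2}$$

The superscripts refer to $j$ new blocks.

**Stage 4: weights.** The weights account for the effect of earlier exercise errors on the paths which reach date $t$. In the short version set $\hat\omega_t=1$.

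In the long version, for $s<t$, let $\rho_{s,t}$ be the signed density of the pair

$$\xi=(X_s,X_t),\qquad Y=\prod_{r<t,\ r\ne s}I_{\{U_r>\hat b_r(Z_r)\}}.$$

Let $h'$ and $h''$ be the largest dyadic widths not exceeding $H^{1-1/d}$ and $H^{1/2}$. With $\bar A_1$ taken at date $s$, and with the same blocks for all $x$, define

$$\hat\varphi_{s,t}(x)=\int\frac{\hat G_{s,H^2}(\gamma_s(z))\,\hat\rho_{s,t,h'}(\gamma_s(z),x)}{\bar A_1(z)}\,dz-\hat I_s\!\left(\frac{\hat\rho_{s,t,h''}(\gamma_s(\cdot),x)}{\bar A_1^2};0,1\right). \tag{3}$$

Let $\hat\omega_t$ be $1+\sum_{s<t}\hat\varphi_{s,t}/\bar\rho_t$, truncated to $[0,2]$.

**Stage 5: the price.** In $\sum_{t<T}\int(\hat\omega_t\circ\gamma_t)M_t\,dz$, replace the integral of each monomial by its estimate (2). Call the result $\hat R$. Let $\bar V$ be the average of $f_{\hat\tau}(X_{\hat\tau})$ over the $n-JN$ unused paths. Our estimate is

$$\hat V_n=\bar V+\hat R,\quad\text{truncated to }[-2L,2L].$$

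If any of these expressions is undefined, we set $\hat V_n=0$.

### 2.3 Rate of convergence and optimality

**Theorem 1** *Let $d\ge2$, $T\ge2$, $p\ge2$, and let the payoffs satisfy (A1). Assume $p\ge3$ or $d<4p+3$. Then, for a constant $c$ depending only on $p,d,T,L$,*

$$\sup_{\mathcal M(p,L)}\big(\mathbf E|\hat V_n-V_0|^2\big)^{1/2}\le c\,\Big(n^{-1/2}+n^{-\frac{4p}{4p+d+1}}\Big).$$

*If $4p>d+1$, then for every law in $\mathcal M(p,L)$*

$$\sqrt n\,(\hat V_n-V_0)\to\mathcal N\big(0,\mathbf{Var}\,f_{\tau^*}(X_{\tau^*})\big)\quad\text{in distribution}.$$

**Theorem 2** *Let $d\ge2$, $T\ge2$, $p\ge2$, and let the payoffs satisfy (A1). Assume that $\mathcal M(p,L)$ contains a law for which $v_2$ is not constant almost everywhere. Then there is $c_0>0$ such that the following holds for all large $n$.*

*(a) Every estimate $\tilde V_n$ based on $n$ independent paths satisfies*

$$\sup_{\mathcal M(p,2L)}\mathbf E|\tilde V_n-V_0|\ge c_0\Big(n^{-1/2}+n^{-\frac{4p}{4p+d+1}}\Big).$$

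*(b) Every exercise rule $\tilde\tau_n$, learned from $n$ independent paths and applied to a new path, satisfies*

$$\sup_{\mathcal M(p,2L)}\big(V_0-\mathbf E f_{\tilde\tau_n}(X_{\tilde\tau_n})\big)\ge c_0\,n^{-\frac{2p}{2p+d}}.$$

**Remark 1.** The condition $4p\ge d+1$ implies $d<4p+3$. So for every $p\ge2$, under the assumption of Theorem 2, the rate $n^{-1/2}$ is attainable on $\mathcal M(p,2L)$ if and only if $4p\ge d+1$. That assumption holds, for example, for the put with $\ell_t=1/2-u$ and large $L$, as independent uniform $X_t$ show.

**Remark 2.** Let $(d+1)/4<p<d/2$. By Theorem 2(b), the worst-case bias of every lower estimate is then of larger order than $n^{-1/2}$. In contrast, $\hat V_n$ has the same limit law as the Monte Carlo average computed with the unknown optimal rule.

**Remark 3.** For $2\le p<3$ and $d\ge4p+3$ we do not determine the exact rate. There the proof bounds the error of the short version by $n^{-3p/(2p+d)}$ up to logarithms, which still beats Theorem 2(b) by a power of $n$. In all results $T$ is fixed and $p$ is known. We make no claim about computing time.

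### 2.4 Discussion of related results

Regression based pricing goes back to work including Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001). Egloff (2005) and Kohler (2006) prove nonparametric rates for the continuation values. Della Vecchia and Filipović (2025) give a recent analysis with kernel ridge regression. These papers bound the error of the price by regression errors, and they need neither (A2) nor (A3).

The closest result on options is due to Belomestny (2011), who finds optimal rates for the bias of lower estimates under a margin condition. Our assumptions imply that condition with exponent one. Theorem 2(b) transfers his lower bound, which is of the type used by Audibert and Tsybakov (2007), to our smaller class. Theorem 1 shows that this bound does not limit the estimation of the price.

Tree methods and nested dual methods (Broadie and Glasserman (1997), Andersen and Broadie (2004)) restart the simulation from intermediate states. They use more than independent paths, so Theorem 2 does not apply to them.

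For $T=2$ the price has the same form as the value of an optimal treatment rule, studied by Luedtke and van der Laan (2016). Chen and Gao (2025) and Chen, Chen and Gao (2025) analyze such functionals through integrals over the decision boundary. To our knowledge, neither the threshold $4p=d+1$ nor the rate below it has been established before, even for $T=2$. Without a condition like (A3), the problem resembles estimation of an $L_1$ norm. There only logarithmic gains over the regression rate are possible (Lepski, Nemirovski and Spokoiny (1999)).

The methods come from the estimation of integral functionals. Bickel and Ritov (1988) and Birgé and Massart (1995) correct a preliminary estimate by estimated Taylor terms. For integrals over the whole domain this leads to the rate $n^{-4p/(4p+d)}$ and the threshold $4p=d$. Our additional $1$ appears because the quadratic term is concentrated on a hypersurface. The use of different resolutions for different factors is due to Kerkyacharian and Picard (1996) and Robins et al. (2008). Here it is needed already for the quadratic term, because different scales are not orthogonal on the boundary.

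Identity (9) below is the performance difference formula (Kakade and Langford (2002)). The lower bounds use the standard mixture and hypercube arguments; see Tsybakov (2009).

## 3 Proofs

In Sections 3.1–3.3, constants $c$ and the constants in $O(\cdot)$ depend only on $p,d,T,L$. The symbol $\tilde O$ allows an additional power of $\log N$. Since $\hat V_n$ is bounded, we may assume that $N$ is large. Put

$$\delta=H^p\log N,\qquad \kappa=4p+d+1,\qquad \eta=\frac{d-1}{\kappa}\in(0,1).$$

Then $N^{-1}\asymp H^{2p+d}$ and

$$H^{2p(1+\eta)}\asymp N^{-4p/\kappa}.$$

Furthermore, $\eta<1/2$ if and only if $d<4p+3$.

### 3.1 Auxiliary results

**Lemma 1** *In (1), let $|Y|$, the density of $\xi$ and $\|F\|_{C^p}$ be bounded by a constant. Let $0\le m<p$ be an integer.*

*(a) For all $x$,*

$$|\partial^m(\Pi_hF-F)(x)|\le c\,h^{p-m},\qquad \mathbf{Var}\,\partial^m\hat F_h(x)\le \frac{c}{Nh^{D+2m}}.$$

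*(b) Let $\gamma:[0,1]^{d-1}\to[0,1]^D$ be measurable, and let the first $d-1$ coordinates of $\gamma(z)$ equal $z$. Then*

$$\mathbf{Var}\int w(z)\,(\partial^m\hat F_h)(\gamma(z))\,dz\le\frac{c\,\|w\|_2^2\,h^{d-1}}{Nh^{D+2m}}.$$

*(c) If $D=d$, then with probability at least $1-cN^{-2}$,*

$$\sup_x|\partial^m(\hat F_H-F)(x)|\le c\,H^{p-m}\log N.$$

**Proof.** By scaling, $|\partial^mK_h(x,x')|\le ch^{-D-m}$, and the kernel vanishes unless $x$ and $x'$ lie in the same cube. This gives the variance bound in (a). For the bias, let $P$ be the Taylor polynomial of $F$ at $x$ of degree $\lceil p\rceil-1$. Then $\partial^m(\Pi_hF-F)(x)=\partial^m\Pi_h(F-P)(x)$, and $|F-P|\le ch^p$ on the cube containing $x$.

For (b), fix $x'$. The set of $z$ for which $\gamma(z)$ lies in the cube of $x'$ has measure at most $h^{d-1}$. By the Cauchy–Schwarz inequality,

$$\Big(\int w(z)\,\partial^mK_h(\gamma(z),x')\,dz\Big)^2\le h^{d-1}\int w(z)^2\big(\partial^mK_h(\gamma(z),x')\big)^2dz.$$

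Integration over $x'$ gives (b).

For (c), use a rescaled orthonormal polynomial basis on each cube. Each of the at most $cN$ empirical coefficients is an average of independent variables which are bounded by $cH^{-d/2}$ and have variance at most $c$. Since $NH^d$ grows like a power of $N$, Bernstein's inequality shows that, with the stated probability, all coefficients are within $N^{-1/2}\log N$ of their means. The resulting error is at most $cH^{-d/2-m}N^{-1/2}\log N\le cH^{p-m}\log N$. The bias is covered by (a). □

Regarding the $\hat b_t$ as fixed, define

$$\tilde g_t(x)=\mathbf E\{Y_t\mid X_t=x\},\qquad \chi_t(z,u)=I_{\{u>b_t(z)\}}-I_{\{u>\hat b_t(z)\}}.$$

Let $\nu_t\ge1/L$ be the density of $X_t$. Then $F_t=\nu_t\tilde g_t$, and $G_t=\rho_t\tilde g_t$ by the Markov property.

Each of $\nu_t$, $\rho_t$, $\rho_{s,t}$ and $\tilde g_t+f_t$ is obtained by integrating a product of the densities $\pi_r$ against a bounded function of the remaining variables. Hence these functions, and also $F_t$ and $G_t$, have $C^p$ norm at most $c$, whatever the $\hat b_t$ are. So Lemma 1 applies to all our estimates, conditionally on the earlier blocks.

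**Lemma 2** *There is an event $\mathcal E$, determined by Stages 1 and 2, with $\mathbf P(\mathcal E)\ge1-cN^{-2}$, on which for all $t<T$ and all arguments*

$$|\hat b_t-b_t|\le c\delta,\qquad \|g_t-\tilde g_t\|_{C^p}\le c\delta^2,\qquad |\bar\rho_t-\rho_t|\le c\delta,\qquad |\Delta_m|\le cH^{p-m}\log N.$$

*On $\mathcal E$, the functions $\rho_t$, $\bar\rho_t$, $A_1$ and $\bar A_1$ are at least $1/c$.*

**Proof.** Let $\mathcal E$ be the event that the bound of Lemma 1(c) holds for all estimates of Stages 1 and 2. We prove the first two bounds by backward induction.

We have $\tilde g_{T-1}=g_{T-1}$. For $t<T-1$, with $x'=(z',u')$,

$$(g_t-\tilde g_t)(x)=\int\pi_{t+1}(x,x')\Big[\chi_{t+1}(x')g_{t+1}(x')+I_{\{u'>\hat b_{t+1}(z')\}}(g_{t+1}-\tilde g_{t+1})(x')\Big]dx'.$$

By the induction hypothesis, $\chi_{t+1}$ is supported on a set of volume at most $c\delta$, on which $|g_{t+1}|\le c\delta$. The bracket therefore has $L_1$ norm at most $c\delta^2$, and so $\|g_t-\tilde g_t\|_{C^p}\le c\delta^2$.

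It follows that $|\hat F_{t,H}-\nu_tg_t|\le c\delta$. By (A3), $\hat F_{t,H}(z,u)$ has the sign of $u-b_t(z)$ whenever $|u-b_t(z)|>c\delta$. Thus $|\hat b_t-b_t|\le c\delta$, which completes the induction.

In particular $|\Delta_0|=|A_0|\le c\delta$. The other upper bounds are those of Lemma 1(c). The sets $\{u>\hat b_t(z)\}$ have volume at least $1/(2L)$, so (A2) gives $\rho_t\ge1/c$. Finally,

$$A_1=(\rho_t\,\partial\tilde g_t+\tilde g_t\,\partial\rho_t)\circ\gamma_t\ge(\rho_t\circ\gamma_t)/L-c\delta\ge1/c .$$

The lower bounds for $\bar\rho_t$ and $\bar A_1$ follow. □

In the sequel $\mathbf E'$ denotes conditional expectation given Stages 1 and 2, on the event $\mathcal E$. We write $\|W\|'=(\mathbf E'W^2)^{1/2}$.

### 3.2 Estimation of products along the boundary

**Lemma 3** *Let $2\le j\le4$ and $m=m_1+\dots+m_j<p$, and put*

$$\mu=\min\Big\{2(p-m),\ \frac{jp-m}{j-1}\Big\},\qquad \alpha(j,m)=jp-m+\eta\mu.$$

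*Then for every fixed $w\in L_2$,*

$$\Big\|\hat I_t(w;m_1,\dots,m_j)-\int w\prod_{i=1}^j\Delta_{m_i}\,dz\Big\|'=\|w\|_2\cdot\tilde O\big(H^{\alpha(j,m)}\big).$$

*For $j=2$ and $m=0$ the left-hand side is at most $c\,\|w\|_2H^{2p(1+\eta)}$, with no logarithmic factor.*

By conditioning, the lemma extends to random $w$ which are independent of the $j$ new blocks. In that case $\|w\|_2$ is replaced by $(\mathbf E'\|w\|_2^2)^{1/2}$.

**Proof.** *Step 1: one factor.* Let $\Delta_{l,k}=\mathbf E'\hat\Delta_{l,k}$. Put $\lambda_0=\log N$ and $\lambda_k=1$ for $k\ge1$. Lemmas 1 and 2 give $\Delta_l=\sum_{k\ge0}\Delta_{l,k}$. Since $1/(Nh_k^d)\asymp h_k^{2p}2^{(2p+d)k}$, they also give

$$|\Delta_{l,k}(z)|\le c\lambda_kh_k^{p-l},\qquad \mathbf E'\hat\Delta_{l,k}(z)^2\le c\lambda_k^2h_k^{2(p-l)}2^{(2p+d)k}, \tag{4}$$

$$\mathbf E'\Big(\int w\,(\hat\Delta_{l,k}-\Delta_{l,k})\,dz\Big)^2\le c\|w\|_2^2\,h_k^{2(p-l)}\,2^{(2p+d)k}\,h_k^{d-1}. \tag{5}$$

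*Step 2: one product.* Fix $\mathbf k$ and put $S_{\mathbf k}=\prod_i\lambda_{k_i}h_{k_i}^{p-m_i}$. If $\mathbf k$ is omitted from (2), it contributes a bias of at most $c\|w\|_2S_{\mathbf k}$.

If $\mathbf k$ is retained, the corresponding term is unbiased. Order its factors so that $k_1\ge\dots\ge k_j$. Its error is then

$$\sum_{i=1}^j\int w\,\Big(\prod_{r<i}\Delta_{m_r,k_r}\Big)\big(\hat\Delta^{(i)}_{m_i,k_i}-\Delta_{m_i,k_i}\big)\Big(\prod_{r>i}\hat\Delta^{(r)}_{m_r,k_r}\Big)dz.$$

Apply (5) conditionally on the blocks $r>i$, and then use (4) and the independence of these blocks. The $i$-th summand has second moment at most

$$c\|w\|_2^2S_{\mathbf k}^2\,h_{k_i}^{d-1}\,2^{(2p+d)(k_i+\dots+k_j)}\le c\|w\|_2^2S_{\mathbf k}^2\,2^{\Gamma(\mathbf k)-\Gamma_0}.$$

For $i=1$ the two sides agree. For $i\ge2$ the inequality follows from $h_{k_i}^{d-1}\le2^{-\Gamma_0}$ and

$$\Gamma(\mathbf k)=(2p+1)k_1+(2p+d)(k_2+\dots+k_j).$$

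By Minkowski's inequality, the total error is at most

$$c\|w\|_2\sum_{\mathbf k\in\mathbb N_0^j}S_{\mathbf k}\min\big\{1,\,2^{(\Gamma(\mathbf k)-\Gamma_0)/2}\big\}. \tag{6}$$

*Step 3: summation.* With $\Sigma(\mathbf k)=p\sum_ik_i-m\max_ik_i$ we have

$$S_{\mathbf k}\le H^{jp-m}\,2^{-\Sigma(\mathbf k)}\prod_i\lambda_{k_i}.$$

We claim that $\Sigma\ge\theta\,\Gamma$ for $\theta=\mu/\kappa\in(0,1/2)$. Both functions are symmetric, and both are linear on the cone $k_1\ge\dots\ge k_j\ge0$. This cone is generated by the vectors consisting of $r$ ones followed by zeros, $1\le r\le j$. At such a vector,

$$\Sigma=rp-m,\qquad \Gamma=r(2p+d)-d+1.$$

For $r=1$ we have $\Gamma\le\kappa/2$ and $\Sigma\ge\mu/2$. For $r\ge2$ we have $\Gamma\le(r-1)\kappa$ and $\Sigma\ge(r-1)\mu$, because $(rp-m)/(r-1)$ decreases in $r$. This proves the claim.

Put $\theta'=\min\{\theta,1/2-\theta\}$ and note that $2^{-\theta\Gamma_0}=H^{\eta\mu}$. The sum in (6) is therefore at most

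$$H^{\alpha(j,m)}\sum_{\mathbf k}2^{-(\Sigma(\mathbf k)-\theta\Gamma(\mathbf k))}\,2^{-\theta'|\Gamma(\mathbf k)-\Gamma_0|}\prod_i\lambda_{k_i}. \tag{7}$$

Since $\Gamma(\mathbf k)\ge\sum_ik_i$ and $\Gamma_0\le c\log N$, the last sum is bounded by a power of $\log N$. This proves the first assertion.

*Step 4: the quadratic term.* For $j=2$ and $m=0$ we have $\mu=2p$ and

$$\Sigma(\mathbf k)-\theta\Gamma(\mathbf k)=p\eta|k_1-k_2|.$$

For fixed $k_1-k_2$, the values $\Gamma(\mathbf k)$ form an arithmetic progression with step $\kappa$. So the sum in (7) over $k_1,k_2\ge1$ is bounded by a constant.

If one index is zero and the other equals $k$, then $\Gamma(\mathbf k)=(2p+1)k$, and hence $k+|\Gamma(\mathbf k)-\Gamma_0|\ge\Gamma_0/(2p+1)$. These terms add up to at most $c\log^2N$ times a positive power of $H$, which is bounded. □

### 3.3 Proof of Theorem 1

Let $V(\hat\tau)$ be the expected payoff of $\hat\tau$ on a new path, given Stage 1. The main task is to show that, on $\mathcal E$,

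$$\big\|\hat R-(V_0-V(\hat\tau))\big\|'\le cH^{2p(1+\eta)}. \tag{8}$$

We do this in four steps, and deduce the theorem in a fifth.

*Step 1: the loss as a boundary integral.* Let $\rho_t^*$ be the signed density of $(X_t,I_{\{\tau^*\ge t\}})$. Consider the rule which uses $b_s$ for $s\le t$ and $\hat b_s$ for $s>t$. For $t=0$ it is $\hat\tau$, and for $t=T-1$ it is $\tau^*$. Passing from $t-1$ to $t$ changes its value by $\int\rho_t^*\chi_t\tilde g_t$. With $\omega_t=\rho_t^*/\rho_t$ this gives

$$V_0-V(\hat\tau)=\sum_{t<T}\int\rho_t^*\chi_t\tilde g_t\,dx=\sum_{t<T}\int\int_{b_t(z)}^{\hat b_t(z)}\omega_t(z,u)G_t(z,u)\,du\,dz. \tag{9}$$

We have $\omega_1=1$. For $t\ge2$,

$$(\rho_t^*-\rho_t)(x)=\mathbf E'\big[(I_{\{\tau^*\ge t\}}-I_{\{\hat\tau\ge t\}})\,\pi_t(X_{t-1},x)\big].$$

The two indicators differ with probability at most $c\delta$. Hence $|\omega_t-1|+|\partial\omega_t|\le c\delta$. On the interval of integration in (9) we have $|G_t|\le c\delta$. Replacing $\omega_t(z,u)$ by $\omega_t(\gamma_t(z))$ therefore changes (9) by $O(\delta^4)$.

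*Step 2: Taylor expansion.* Fix $t$ and $z$, and put $e=\hat b_t(z)-b_t(z)$. By Lemma 2, $G_t(z,b_t(z))=O(\delta^2)$. By Taylor's formula, the same quantity equals $A_0-A_1e+O(\delta^2)$. Thus

$$e=\frac{A_0}{A_1}+O(\delta^2), \tag{10}$$

and consequently

$$A_0e-\frac{A_1e^2}2=\frac{A_0^2}{2A_1}-\frac{A_1}2\Big(e-\frac{A_0}{A_1}\Big)^2=\frac{A_0^2}{2A_1}+O(\delta^4).$$

For $p\ge2$ this gives $\int_{b_t}^{\hat b_t}G_t\,du=A_0^2/(2A_1)+O(\delta^3)$. For $p\ge3$ it gives

$$\int_{b_t}^{\hat b_t}G_t\,du=A_0e-\frac{A_1e^2}2+\frac{A_2e^3}6+O(\delta^4)=\frac{A_0^2}{2A_1}+\frac{A_2A_0^3}{6A_1^3}+O(\delta^4).$$

Now substitute $A_m=\bar A_m+\Delta_m$ and expand the denominators in powers of $\Delta_1$. In the short version the terms not contained in $M_t$ are

$$O(\Delta_0^2\Delta_1^2)=\tilde O(H^{4p-2}).$$

In the long version they are

$$O\big(\Delta_0^2|\Delta_1|^3+|\Delta_0|^3(\Delta_1^2+|\Delta_1\Delta_2|)\big)=\tilde O(H^{5p-3}).$$

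We have $4p-2\ge3p$ for $p\ge2$, and $5p-3\ge4p$ for $p\ge3$. Therefore $|M_t|\le c\delta^2$ and

$$\int_{b_t}^{\hat b_t}G_t\,du=M_t+\begin{cases}\tilde O(H^{3p})&\text{in the short version},\\ \tilde O(H^{4p})&\text{in the long version}.\end{cases}$$

*Step 3: the weights.* In the short version, $|\hat\omega_t-\omega_t|\le c\delta$ by Step 1. For the long version, where $p\ge3$ and $\eta\ge1/2$, we show

$$\sup_x\|\hat\omega_t(x)-\omega_t(x)\|'=\tilde O(H^{2p-p/d}). \tag{11}$$

Expand the product

$$I_{\{\tau^*\ge t\}}=\prod_{s<t}\big(I_{\{U_s>\hat b_s(Z_s)\}}+\chi_s(X_s)\big).$$

The joint density of the path is bounded and $\int|\chi_s|\le c\delta$. So the terms with two or more factors $\chi_s$ contribute $O(\delta^2)$ to $\rho_t^*(x)$. The term with the single factor $\chi_s$ contributes

$$\int\chi_s(x')\rho_{s,t}(x',x)\,dx'=\int(\hat b_s-b_s)(z)\,\rho_{s,t}(\gamma_s(z),x)\,dz+O(\delta^2).$$

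Using (10) and $\Delta_0\Delta_1^2=\tilde O(H^{3p-2})$, we obtain $\rho_t^*-\rho_t=\sum_{s<t}\varphi_{s,t}+\tilde O(H^{2p})$, where

$$\varphi_{s,t}(x)=\int\Big(\frac{\Delta_0}{\bar A_1}-\frac{\Delta_0\Delta_1}{\bar A_1^2}\Big)(z)\;\rho_{s,t}(\gamma_s(z),x)\,dz. \tag{12}$$

The bracket is taken at date $s$. Since $|\varphi_{s,t}|\le c\delta$ and $|\bar\rho_t-\rho_t|\le c\delta$,

$$\omega_t=1+\sum_{s<t}\varphi_{s,t}/\bar\rho_t+\tilde O(H^{2p}).$$

Truncation does not increase the error, because $\omega_t\in[0,2]$. It remains to compare the two terms of (3) with the two terms of (12).

The error of the first term has three parts.

- Replace $\hat G_{s,H^2}$ by its mean. By Lemma 1(b), applied conditionally on $\hat\rho_{s,t,h'}$, and by Lemma 1(a), the mean squared error is at most
$$\frac c{NH^2}\Big(1+\frac1{Nh'^{\,2d}}\Big)\le c\big(H^{2p+d-2}+H^{4p}\big)\le cH^{4p}.$$
- Next replace $\hat\rho_{s,t,h'}$ by its mean. It is now integrated against a function bounded by $c\delta$. By Lemma 1(b) with $D=2d$, the mean squared error is at most $c\delta^2/(Nh'^{\,d+1})\le c\delta^2H^{2p}$.
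- The remaining bias is at most $c(H^{2p}+\delta h'^{\,p})=\tilde O(H^{2p-p/d})$.

For the second term, Lemma 1(a) shows that $\hat\rho_{s,t,h''}$ has pointwise root mean squared error at most $cH^{p/2}\le cH$. Since $\Delta_0\Delta_1=\tilde O(H^{2p-1})$, using it in place of $\rho_{s,t}$ costs $\tilde O(H^{2p})$. Lemma 3 adds an error $\tilde O(H^{\alpha(2,1)})$, and

$$\alpha(2,1)=2p-1+2\eta(p-1)\ge2p.$$

This proves (11).

Steps 1–3 and Minkowski's inequality give

$$\Big\|V_0-V(\hat\tau)-\sum_{t<T}\int(\hat\omega_t\circ\gamma_t)M_t\,dz\Big\|'=\begin{cases}\tilde O(H^{3p})&\text{in the short version},\\ \tilde O(H^{4p-p/d})&\text{in the long version}.\end{cases} \tag{13}$$

Under the assumptions of the theorem, both exponents exceed $2p(1+\eta)$. The short version is used only when $\eta<1/2$. For the long version, $2(1-\eta)=(8p+4)/\kappa>1/d$.

*Step 4: the monomials.* The coefficients of $(\hat\omega_t\circ\gamma_t)M_t$ are bounded and independent of the new blocks, so Lemma 3 applies. The quadratic monomial is estimated with error at most $cH^{2p(1+\eta)}$.

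The other monomials have $j=3$ and $m\le1$ or, in the long version only, $j=4$ and $m\le2$. The exponent $\alpha(j,m)$ decreases in $m$, and

$$\alpha(3,1)-2p(1+\eta)=p-1-\eta\max\{2,(p+1)/2\},$$

$$\alpha(4,2)-2p(1+\eta)=2p-2-\eta\max\{4,(2p+2)/3\}.$$

For $p\ge3$ both differences are positive, because $\eta<1$. For $2\le p<3$ only the first is needed, and it is positive because $\eta<1/2$. Together with (13) this proves (8).

In the excluded case $2\le p<3$, $\eta\ge1/2$, both $2p(1+\eta)$ and $\alpha(3,1)=3p-1+2\eta(p-1)$ are at least $3p$. With (13) this gives the bound in Remark 3.

*Step 5: conclusion.* The average $\bar V$ is based on at least $n/2$ new paths. It has conditional mean $V(\hat\tau)$ and conditional variance at most $2L^2/n$. By (8), Lemma 2 and the truncation,

$$\mathbf E|\hat V_n-V_0|^2\le c\big(n^{-1}+N^{-8p/\kappa}+N^{-2}\big).$$

If $4p\le d+1$, then $N\asymp n$. If $4p>d+1$, then $8p/\kappa>1$, so the last two terms are $o(1/n)$. This proves the first assertion.

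Let $4p>d+1$, and let $\bar V^*$ be the average of $f_{\tau^*}(X_{\tau^*})$ over the paths used for $\bar V$. On $\mathcal E$, the rules $\hat\tau$ and $\tau^*$ differ with probability at most $c\delta$. Hence

$$\mathbf E'\big|(\bar V-V(\hat\tau))-(\bar V^*-V_0)\big|^2\le c\delta/n.$$

By (8), $\bar V+\hat R=\bar V^*+o_{\mathbf P}(n^{-1/2})$. The truncation is inactive with probability tending to one, and $(n-JN)/n\to1$. The central limit theorem for $\bar V^*$ completes the proof. □

### 3.4 Proof of Theorem 2

Fix a law $P_0\in\mathcal M(p,L)$ for which $v_2$ is not constant almost everywhere. In this subsection constants may depend on $P_0$.

*Step 1: a family of laws.* Since polynomials are dense in $L_2$, there is a polynomial $\phi$ with $\int\phi=0$ and $\int\phi\,v_2=1$. Let $P_\psi$ be obtained from $P_0$ by replacing $\pi_2(x,x')$ with

$$\pi_2(x,x')+\psi(x)\phi(x').$$

This changes $g_1$ into $g_1+\psi$ and leaves the later gaps unchanged. The price becomes

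$$V_0(\psi)=\int\pi_1\big(f_1+(g_1+\psi)^+\big)\,dx.$$

If $\|\psi\|_{C^p}$ is below a small constant, then $P_\psi\in\mathcal M(p,2L)$. For (A2) this is clear. For (A3), note that $\partial g_1\ge3/(4L)$ on a strip of fixed width around the graph of $b_1$. On this strip $\partial(g_1+\psi)\ge1/(2L)$, and $g_1+\psi$ vanishes at a point within $c\|\psi\|_\infty$ of $b_1(z)$. Outside the strip, $|g_1|\ge|u-b_1(z)|/L$ is bounded away from zero, so (A3) with constant $2L$ holds there too.

Let $\Psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/4,1/4]^d$. Let $1/h$ be a large integer. Divide $[0,1]^{d-1}$ into $h^{-(d-1)}$ cubes of side $h$ with centers $z_i$, and put $x_i=(z_i,b_1(z_i))$. For signs $\sigma_i=\pm1$ define

$$\psi_i(x)=a\,h^p\,\Psi\Big(\frac{x-x_i}h\Big),\qquad \psi_\sigma=\sum_i\sigma_i\psi_i.$$

The supports of the $\psi_i$ are disjoint and $\|\psi_\sigma\|_{C^p}\le ca$. So $P_{\psi_\sigma}\in\mathcal M(p,2L)$ for a small constant $a>0$. Since $b_1$ and $g_1$ are Lipschitz continuous, each of the sets

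$$E_i=\{x:\|x-x_i\|_\infty\le h/4,\ |g_1(x)|\le ah^p/2\}$$

has volume at least $ah^{p+d-1}/c$.

The likelihood ratio of one path is $\Lambda_\psi=1+\psi(X_1)\phi(X_2)/\pi_2(X_1,X_2)$. Therefore

$$\mathbf E_0\,\Lambda_\psi\Lambda_{\psi'}=1+\int\psi\psi'W\,dx,\qquad W(x)=\pi_1(x)\int\frac{\phi(x')^2}{\pi_2(x,x')}\,dx'\le c. \tag{14}$$

*Step 2: the rate $n^{-1/2}$.* Take the constant function $\psi=an^{-1/2}$. By (14), the $\chi^2$ divergence of $P_\psi^n$ from $P_0^n$ is at most $e^{ca^2}-1$, which is small for small $a$. On the other hand,

$$V_0(\psi)-V_0(0)\ge an^{-1/2}\,P_0\{g_1(X_1)>0\}\ge an^{-1/2}/L^2.$$

Le Cam's two point bound gives a risk of order $n^{-1/2}$. This proves (a) if $4p\ge d+1$.

*Step 3: the rate $n^{-4p/\kappa}$.* Let $4p<d+1$ and $1/h=\lceil n^{2/\kappa}\rceil$. Let $Q$ be the mixture of the laws $P_{\psi_\sigma}^n$ over independent uniform signs. Put $w_i=\int\psi_i^2W\le ca^2h^{2p+d}$. By (14),

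$$1+\chi^2(Q,P_0^n)=\mathbf E_{\sigma,\sigma'}\Big(1+\sum_i\sigma_i\sigma_i'w_i\Big)^n\le\prod_i\cosh(nw_i)\le\exp\big(ca^4n^2h^{\kappa}\big)\le e^{ca^4}.$$

Fix $a$ so small that the total variation distance between $Q$ and $P_0^n$ is at most $1/4$.

Because the supports are disjoint, we can write

$$V_0(\psi_\sigma)-V_0(0)=\sum_i(\beta_i+\sigma_i\beta_i'),$$

where $|\beta_i'|\le\int\pi_1\psi_i\le ch^{p+d}$ and

$$\beta_i=\int\pi_1\Big(\frac{(g_1+\psi_i)^++(g_1-\psi_i)^+}2-g_1^+\Big)dx=\frac12\int\pi_1\,(\psi_i-|g_1|)^+dx.$$

Restricting the last integral to $E_i$ gives $\sum_i\beta_i\ge3\varepsilon$ with $\varepsilon=a^2h^{2p}/c$. The variance of $\sum_i\sigma_i\beta_i'$ is at most $ch^{2p+d+1}=o(h^{4p})$. For large $n$ we therefore have $V_0(\psi_\sigma)\ge V_0(0)+2\varepsilon$ with probability at least $3/4$ over $\sigma$.

Let $B=\{\tilde V_n\ge V_0(0)+\varepsilon\}$. If $P_0^n(B)\ge1/4$, the risk at $P_0$ is at least $\varepsilon/4$. Otherwise $Q(B)\le1/2$. Then, with joint probability at least $1/4$, the event $B$ fails while $V_0(\psi_\sigma)\ge V_0(0)+2\varepsilon$. In that case the average risk over $\sigma$ is at least $\varepsilon/4$. Since $\varepsilon\asymp n^{-4p/\kappa}$, this completes the proof of (a).

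*Step 4: exercise rules.* Now let $1/h=\lceil n^{1/(2p+d)}\rceil$. Under $P_{\psi_\sigma}$, the loss of any rule is at least

$$\int\pi_1(x)\,|g_1(x)+\psi_\sigma(x)|\;\mathbf P\{\text{the decision at date 1 in state }x\text{ is wrong}\}\,dx.$$

On $E_i$ the function $g_1+\psi_\sigma$ has the sign $\sigma_i$ and absolute value at least $ah^p/2$.

If two sign vectors differ only at $i$, the corresponding laws of one path have $\chi^2$ divergence at most $c\int\psi_i^2\le ca^2/n$. For small $a$, the laws of the whole sample then have total variation distance at most $1/2$. So for each $x\in E_i$, the probability of a wrong decision, averaged over $\sigma$, is at least $1/4$. Summing over $i$, the average loss is at least

$$\frac1c\cdot h^{-(d-1)}\cdot ah^p\cdot ah^{p+d-1}=\frac{a^2h^{2p}}c .$$

This is of order $n^{-2p/(2p+d)}$, which proves (b). □
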